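# Non-computable interval maps, shadowing complexity, effective entropy and the dimension of the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effective topological entropy of Galatolo, Hoyrup and Rojas for maps which are not computable. It measures the information needed to name an initial condition whose true orbit follows a given orbit, and for computable maps of compact spaces it equals the topological entropy. For the quadratic maps $1-ax^2$ of $[-1,1]$, with $3/4<a\le 2$, we prove: (i) that the two entropies are equal if and only if $a$ has effective Hausdorff dimension zero, (ii) that for Martin-Löf random $a$ the effective entropy is the largest Lyapunov exponent of the map. The main step combines a construction of porous horseshoes with Shmerkin's inverse theorem for convolutions.

**Contents.** 1. Introduction. 2. Preliminaries. 3. Shadowing complexity. 4. Porous sets. 5. Porous horseshoes. 6. Random points of a moving Cantor set. 7. Effective entropy vs dimension of the parameter.

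## 1. Introduction

An orbit segment can be described up to a small error in two ways. One can list approximate positions, one for each time. Or one can name a single initial condition and let the system produce the rest. The first method leads to Brudno's orbit complexity [Bru83]. On a compact space its supremum is the topological entropy $h(T)$, whether or not the continuous map $T$ is computable.

The second method underlies the *effective topological entropy* $h^{\rm eff}(T)$, introduced by Galatolo, Hoyrup and Rojas [GHR10] for any continuous map of a computable metric space. Consider the least Kolmogorov complexity of an ideal point whose orbit follows that of $x$ for $n$ steps. Then $h^{\rm eff}(T)$ is the supremum over $x$ of its lower growth rate. We write $H^{\rm eff}(T)$ for the supremum of the upper growth rate. When $T$ is computable, each kind of description can be converted into the other, and one has:

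**Theorem** (Galatolo, Hoyrup, Rojas). *If $T$ is a computable map of a compact computable metric space, then $h^{\rm eff}(T)=H^{\rm eff}(T)=h(T)$.*

Dinowitz [Din26] has extended this theory to pressure and to packing-type quantities. She treats non-computable maps by using oracles which compute them, and recovers the classical invariants as minima over oracles.

We ask what happens when no oracle is given. *Which maps still satisfy $h^{\rm eff}=h$, and what does $h^{\rm eff}$ measure for the others?* We have not found this question in the literature. In a computable family $(T_a)$, the relevant quantities turn out to be the effective Hausdorff dimension $\dim a$ of the parameter and the exponential growth rate $\Lambda(T_a)$ of the Lipschitz constants of the iterates. Including digits of $a$ in the description gives an upper bound.

**Theorem** (3.2.1). *For a computable Lipschitz one-parameter family of maps of a compact computable metric space,*
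$$h(T_a)\le h^{\rm eff}(T_a)\le h(T_a)+\Lambda(T_a)\dim a .$$

Our main result says that on the interval, part of this extra cost cannot be avoided. Below, $h_\mu$ and $\lambda_\mu$ are the entropy and the Lyapunov exponent of $\mu$, and $\dot T_a$ is the derivative with respect to the parameter.

**Theorem** (7.1.1). *Let $(T_a)$ be a computable $C^2$ one-parameter family of interval maps. Suppose that $T_a$ has finitely many critical points and an ergodic measure $\mu$ with $h_\mu<\lambda_\mu$ and $\mu\{\dot T_a\ne0\}>0$. If $\dim a>0$, then $h^{\rm eff}(T_a)>h_\mu$.*

The map is not assumed to be hyperbolic, and there is no condition on its critical orbits. For the quadratic family $Q_a(x)=1-ax^2$ on $[-1,1]$ we can therefore decide the equality at every parameter past the first period doubling.

**Theorem** (7.2.1). *Let $3/4<a\le2$. Then*
$$h^{\rm eff}(Q_a)=h(Q_a)\iff \dim a=0 .$$
*If $a$ is Martin-Löf random, then $h^{\rm eff}(Q_a)=\Lambda(Q_a)$, the largest Lyapunov exponent of an invariant measure.*

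Thus in this range the equality holds on a residual set of parameters, and that set has Hausdorff dimension zero. The last three theorems also hold with $H^{\rm eff}$ and the effective packing dimension $\operatorname{Dim}a$ in place of $h^{\rm eff}$ and $\dim a$. They have a consequence which does not mention algorithms: a fixed system of grids of the optimal exponential size spans the orbits of $Q_a$ only for a zero-dimensional set of these parameters (Corollary 7.2.2).

Periodic points give the bound $h^{\rm eff}(Q_a)\ge\Lambda(Q_a)\dim a$, which is weaker than $h^{\rm eff}\ge h$ when the entropy is positive and $\dim a$ is small. We need one point which carries almost all the entropy and, in addition, information about $a$. We take it in a horseshoe. A horseshoe loses some entropy, so the gain has to be fixed before the horseshoe is chosen. We achieve this by proving that $\mu$ is porous at most scales, and that suitable horseshoes inherit the same porosity constants.

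Several tools come from earlier work. The horseshoe construction is Katok's [Kat80], with distortion controlled on the natural extension as in [Led81]. Dimension growth under convolution, and its extension to nonlinear actions by linearizing on blocks of scales, are due to Hochman [Hoc14, Hoc17]; see [Rap24] for self-conformal measures. We use the inverse theorem of Shmerkin [Shm19]. Our Lemma 4.2.2 adapts to sets porous at most scales an argument of Rossi and Shmerkin [RS20, Proposition 3.2] for uniformly porous sets. Bounding the complexity of a point from below by recovering a parameter from it is in the spirit of Lutz and Stull [LS20].

## 2. Preliminaries

Logarithms are in base 2. We use computable metric spaces, their ideal points $s_i$, and computable maps as in [GHR10]. Parameter intervals and phase intervals are compact with rational endpoints, and their ideal points are the rationals.

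### 2.1. Kolmogorov complexity

We write $K$ for prefix complexity, and $K^a$ for prefix complexity with the real number $a$ as an oracle. The following facts are standard [DH10] and hold relative to any oracle. In (K1) and (K2) all objects have binary length $O(r)$.

- **(K1)** $K(u,v\mid z)=K(u\mid z)+K(v\mid u,z)+O(\log r)$.
- **(K2)** If a finite set $S$ is enumerated from $z$ by a fixed algorithm, then $K(u\mid z)\le\log|S|+O(\log r)$ for $u\in S$. The same holds for objects of any length if $\log|S|=O(r)$.
- **(K3)** At most $2^t$ objects $u$ satisfy $K(u\mid z)\le t$.
- **(K4)** If $\omega\in\{1,\dots,N\}^{\mathbb N}$ is Martin-Löf random relative to $a$ for the uniform measure, its prefixes satisfy $K^a(\omega|n)=n\log N+O(\log n)$.

### 2.2. Effective dimension

For a real number $x$, put
$$[x]_r=\lfloor2^rx\rfloor,\qquad K_r(x)=K([x]_r),\qquad K_{r|k}(x)=K([x]_r\mid[x]_k).$$
By (K1), for $k\le r$,
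$$K_r(x)=K_k(x)+K_{r|k}(x)+O(\log r).\tag{1}$$
If $q$ is rational and $|q-x|=O(2^{-r})$, then $K_r(x)\le K(q)+O(\log r)$.

The ***effective Hausdorff dimension*** and the ***effective packing dimension*** of $x$ are [Lut03, May02, AHLM07]
$$\dim x=\liminf_r\frac{K_r(x)}r,\qquad\operatorname{Dim}x=\limsup_r\frac{K_r(x)}r.$$
Both can be computed along any sequence of values of $r$ with bounded gaps. They are $0$ for computable $x$ and $1$ for Martin-Löf random $x$. Relative to any oracle, the set $\{x:\dim x=0\}$ is residual and has Hausdorff dimension zero.

### 2.3. Interval maps

For a Lipschitz map $T$, put
$$\Lambda(T)=\lim_n\tfrac1n\log\max\{1,\operatorname{Lip}(T^n)\}.$$
For a $C^1$ interval map and an invariant probability measure $\mu$, put $\lambda_\mu=\int\log|T'|\,d\mu$.

One always has $\lambda_\mu\le\Lambda(T)$. If $\Lambda(T)>0$, some ergodic measure gives equality. Indeed, take a weak limit of the empirical measures of orbit segments maximizing $|(T^n)'|$, use the upper semicontinuity of $\log|T'|$, and pass to an ergodic component.

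We need two known results.

**Theorem 2.3.1** ([Hof95]; see also [HR92]). *Let $T$ be a $C^2$ interval map with finitely many critical points, and let $\mu$ be ergodic with $\lambda_\mu>0$. For $\mu$-almost every $x$,*
$$\lim_{\rho\to0}\frac{\log\mu(B(x,\rho))}{\log\rho}=\frac{h_\mu}{\lambda_\mu}\le 1.$$

**Theorem 2.3.2.** *If $0<a<2$ and $h(Q_a)>0$, then $Q_a$ has an ergodic measure $\mu$ with $h(Q_a)=h_\mu<\lambda_\mu$.*

Here $\mu$ is the measure of maximal entropy [Hof81], and $h_\mu\le\lambda_\mu$ is Ruelle's inequality. Equality would make $\mu$ absolutely continuous [Led81]. Dobbs and Mihalache proved that among quadratic maps this happens only for the Chebyshev map $Q_2$ [DM19, §5.1].

## 3. Shadowing complexity

### 3.1. Effective entropy vs shadowing complexity

Let $T$ be a continuous map of a compact computable metric space $X$. Put $d_n(x,y)=\max_{j<n}d(T^jx,T^jy)$, and let $B_n(x,\epsilon)$ be the open ball for $d_n$.

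Following [GHR10], an ***effective null $t$-cover*** of $Y\subseteq X$ is a recursively enumerable set $E\subseteq\mathbb N^3$ with two properties:

- $\sum_{(i,n,p)\in E}2^{-tn}<\infty$;
- for all $k$ and $p$, the balls $B_n(s_i,2^{-p})$ with $(i,n,p)\in E$ and $n\ge k$ cover $Y$.

The ***effective topological entropy*** $h^{\rm eff}(T,Y)$ is the infimum of the $t$ for which such a cover exists.

**Definition 3.1.1.** Put $\mathcal S_n(x,T,\epsilon)=\min\{K(i):s_i\in B_n(x,\epsilon)\}$. The lower and upper ***shadowing complexities*** of $x$ are
$$\underline{\mathcal S}(x,T)=\sup_{\epsilon>0}\liminf_n\frac{\mathcal S_n(x,T,\epsilon)}n,\qquad\overline{\mathcal S}(x,T)=\sup_{\epsilon>0}\limsup_n\frac{\mathcal S_n(x,T,\epsilon)}n.$$

The quantity $\mathcal S_n$ is denoted $\mathcal K'_n$ in [GHR10, §4.5], and is the one used in [Din26]. The next statement is what the argument of [GHR10, §6.3] proves when $T$ is only continuous. We recall it for completeness.

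**Proposition 3.1.2.** *For all $Y\subseteq X$, $h^{\rm eff}(T,Y)=\sup_{x\in Y}\underline{\mathcal S}(x,T)$.*

*Proof.* Let $t$ be a rational larger than the supremum. The set $E=\{(i,n,p):K(i,n,p)<tn\}$ is recursively enumerable, and $\sum_E2^{-tn}\le1$ by Kraft's inequality. For fixed $p$ one has $K(i,n,p)\le K(i)+O(\log n)$, so $E$ has the covering property.

Conversely, let $E$ be an effective null $t$-cover, with $t$ rational. The coding theorem gives $K(i)\le tn+O(1)$ for $(i,n,p)\in E$. Hence $\underline{\mathcal S}(x,T)\le t$ on $Y$. ∎

We put $h^{\rm eff}(T)=h^{\rm eff}(T,X)$ and $H^{\rm eff}(T)=\sup_x\overline{\mathcal S}(x,T)$. Allowing non-effective null covers of $X$ gives the topological entropy [GHR10, §§6.2–6.3], so
$$h(T)\le h^{\rm eff}(T)\le H^{\rm eff}(T).$$

### 3.2. Upper bounds

A ***computable family*** is a computable map $I\times X\to X$, $(b,x)\mapsto T_b(x)$, where $I$ is an interval. Regularity assumptions on a family refer to both variables jointly.

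**Theorem 3.2.1.** *For a computable Lipschitz family on a compact computable metric space $X$, and every $a\in I$,*
$$h^{\rm eff}(T_a)\le h(T_a)+\Lambda(T_a)\dim a,\qquad H^{\rm eff}(T_a)\le h(T_a)+\Lambda(T_a)\operatorname{Dim}a.$$
*If $X$ is an interval, then also $H^{\rm eff}(T_a)\le\Lambda(T_a)$.*

*Proof.* We may assume $h(T_a)<\infty$. Fix $\eta>0$ and a rational $\epsilon>0$. Given $n$, put $r=\lceil(\Lambda(T_a)+\eta)n\rceil$. From $r$ and $[a]_r$ compute a rational $b\in I$ with $|a-b|\le2^{-r}$. Replacing the factors $T_a$ by $T_b$ one at a time gives
$$d(T_a^jx,T_b^jx)\le C|a-b|\sum_{i<j}\operatorname{Lip}(T_a^i).$$
For large $n$ this is less than $\epsilon$, for all $x$ and all $j<n$. So the Bowen distances $d_n^a$ and $d_n^b$ of the two maps differ by less than $2\epsilon$.

As in [GHR10, §6.3], examine the ideal points in turn. Compute, with error less than $\epsilon$, the $d_n^b$-distance from the current point to those already kept, and keep it if the result exceeds $4\epsilon$. This enumerates, from $b$ and $n$, a set $F$ which is $3\epsilon$-separated and $6\epsilon$-dense for $d_n^b$.

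For $d_n^a$, the set $F$ is $\epsilon$-separated and $8\epsilon$-dense. Hence $\log|F|\le(h(T_a)+\eta)n$ for large $n$, and (K2) gives
$$\mathcal S_n(x,T_a,8\epsilon)\le(h(T_a)+\eta)n+K_r(a)+O(\log n).$$
Divide by $n$, take the lower or upper limit, and let $\eta\to0$.

If $X$ is an interval and $n$ is large, then $B_n(x,\epsilon)$ contains every point of $X$ within $2^{-r}$ of $x$. So it contains a rational of complexity at most $r+O(\log r)$. ∎

## 4. Porous sets

### 4.1. Thin sets and porous sets

**Definition 4.1.1.** Fix an integer $D\ge1$. A set $E\subseteq\mathbb R$ is ***$M$-thin at scale $j$*** if its intersection with any closed interval of length $2^{-j}$ can be covered by at most $M$ closed intervals of length $2^{-j-D}$.

A set $Y$ is ***$(D,\kappa,\tau)$-porous between $k$ and $r$*** if there are sets $E_j$, for $k\le j<r$, such that:

- $E_j$ is $2^{(1-\kappa)D}$-thin at scale $j$;
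- each $y\in Y$ lies outside $E_j$ for at most $\tau(r-k)$ values of $j$.

*Remark 4.1.2.* If $E$ is $M$-thin at scale $j$, then its closed neighborhood of radius $2\cdot2^{-j-D}$ is $15M$-thin at scale $j$. Indeed, use three adjacent intervals of length $2^{-j}$, and replace each covering interval by five.

### 4.2. Translates of a porous set

For a nonempty finite set $Y\subset\mathbb R$, let $\nu_Y$ be the uniform probability on $Y$. For a finitely supported measure, put $\|\nu\|_2^2=\sum_y\nu(\{y\})^2$. Dyadic intervals are half-open.

We use the following part of Shmerkin's inverse theorem [Shm19, Theorem 2.1], in the formulation of [RS20, Theorem 2.2] with $q=2$.

**Theorem 4.2.1** (Shmerkin). *Given $\theta>0$ and $D_0$, there are $D\ge D_0$ and $\gamma_0>0$ such that the following holds for all large multiples $\ell$ of $D$. Let $Y,P\subseteq2^{-\ell}\mathbb Z\cap[0,1)$ be nonempty sets with*
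$$\|\nu_Y*\nu_P\|_2\ge2^{-\gamma_0\ell}\|\nu_Y\|_2.$$
*Then some nonempty subset of $Y$ has a translate $A\subseteq2^{-\ell}\mathbb Z\cap[0,1)$ for which there are integers $R_t$, $0\le t<\ell/D$, such that:*

1. *every dyadic interval of length $2^{-tD}$ meeting $A$ contains exactly $R_t$ dyadic intervals of length $2^{-(t+1)D}$ meeting $A$;*
2. *the number $\sigma$ of indices $t$ with $R_t\ge2^{(1-\theta)D}$ satisfies $\sigma D\ge\log|P|-\theta\ell$.*

We deduce that few translates of a porous set can have a large intersection with a set of about the same size.

**Lemma 4.2.2.** *Given $\kappa,\delta\in(0,1)$ and $D_0$, there are $D\ge D_0$ and a rational $\gamma>0$ such that the following holds for all large multiples $\ell$ of $D$. Let $Y,P,S\subset\mathbb Z$ be finite, with $Y$ and $P$ of diameter less than $2^\ell$. Suppose that $2^{-\ell}Y$ is $(D,\kappa,\kappa\delta/8)$-porous between $0$ and $\ell$, and that for some $M\ge1$,*
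$$|Y|\le M,\qquad|S|\le2^{\gamma\ell}M,\qquad|S\cap(Y+u)|\ge2^{-\gamma\ell}M\quad\text{for all }u\in P.$$
*Then $|P|\le2^{\delta\ell}$.*

*Proof.* Apply Theorem 4.2.1 with $\theta=\min(\kappa/4,\delta/2)$, assuming as we may that $D_0\ge8/\kappa$. Take a rational $\gamma\in(0,\gamma_0/2]$. We may assume $P\ne\emptyset$. Then $(\nu_Y*\nu_P)(S)\ge2^{-\gamma\ell}M/|Y|$, and the Cauchy–Schwarz inequality gives
$$\|\nu_Y*\nu_P\|_2\ge\frac{2^{-\gamma\ell}M}{|Y|\,|S|^{1/2}}\ge2^{-2\gamma\ell}|Y|^{-1/2}\ge2^{-\gamma_0\ell}\|\nu_Y\|_2.$$
After rescaling and translating $Y$ and $P$, we obtain $A$, $R_t$ and $\sigma$. The set $A$ is porous with the same constants as $2^{-\ell}Y$. Let $E_j$ be the corresponding thin sets.

Let $t$ satisfy $R_t\ge2^{(1-\theta)D}$, and let $tD\le j\le tD+\kappa D/2$. A dyadic interval of length $2^{-tD}$ is a union of at most $2^{\kappa D/2}$ intervals of length $2^{-j}$. So $E_j$ meets at most $2\cdot2^{(1-\kappa/2)D}$ of its dyadic subintervals of length $2^{-(t+1)D}$. By property 1, all dyadic intervals of the latter length which meet $A$ contain equally many points of $A$. Hence
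$$\frac{|A\cap E_j|}{|A|}\le\frac{2\cdot2^{(1-\kappa/2)D}}{R_t}\le2^{1-\kappa D/4}\le\frac12.$$

There are at least $\sigma\kappa D/2$ such values of $j$. So some point of $A$ lies outside $E_j$ for at least $\sigma\kappa D/4$ values of $j$. Porosity forces $\sigma D\le\delta\ell/2$, and property 2 gives $\log|P|\le\delta\ell$. ∎

## 5. Porous horseshoes

No computability is assumed in this section. Here $T$ is a $C^2$ map of an interval $X$ with finitely many critical points, and $\mu$ is an ergodic measure with entropy $h$ and exponent $\lambda>0$. Fix $L\ge2$ bounding $|T'|$ and $|T''|$.

### 5.1. Distortion

Put
$$Z_n(x)=\sum_{i=0}^{n-1}\frac{|(T^i)'(x)|}{|(T^n)'(x)|\,|T'(T^ix)|},$$
with $Z_n(x)=\infty$ if $(T^n)'(x)=0$. The following estimate is classical.

**Lemma 5.1.1.** *Let $C\ge1$ and $\rho=1/(4LC)$. Suppose that $Z_n(x)\le C$, $y\in X$ and $|y-x|\le\rho/|(T^n)'(x)|$. Then $Z_n(y)\le8C$, and*
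$$\tfrac12\le(T^i)'(y)/(T^i)'(x)\le2\qquad\text{for all }i\le n.$$

*Proof.* We use induction on $i$, for all such $y$ at once. Let $t_i$ be the term of index $i$ in $Z_n(x)$. If the bounds hold for some $i<n$, then $|T^iy-T^ix|\le2|(T^i)'(x)|\,|y-x|$, so
$$\left|\frac{T'(T^iy)}{T'(T^ix)}-1\right|\le2L\rho\,t_i=\frac{t_i}{2C}.$$
These errors sum to at most $1/2$. So the product of the ratios up to index $i$ lies in $[1/2,e^{1/2}]$, which gives the bounds for $i+1$. Finally, each of the three factors of $t_i$ changes by a factor of at most $2$ when $x$ is replaced by $y$. ∎

Let $(\hat T,\hat\mu)$ be the natural extension, acting on two-sided orbits $\hat x=(x_i)_{i\in\mathbb Z}$. Put
$$Z(\hat x)=\sum_{i\ge1}\frac1{|(T^i)'(x_{-i})|\,|T'(x_{-i})|}.$$
The function $\log|T'|$ is integrable, because it is bounded above and $\lambda>0$. By Birkhoff's theorem, almost surely $\log|(T^i)'(x_{-i})|=\lambda i+o(i)$, and hence $\log|T'(x_{-i})|=o(i)$. Therefore
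$$Z<\infty\ \text{ almost surely},\qquad\text{and}\qquad Z_n(x_0)\le Z(\hat T^n\hat x).\tag{2}$$

### 5.2. Porosity of an ergodic measure

**Lemma 5.2.1.** *Suppose $h<\lambda$, and put $\kappa=(1-h/\lambda)/5$. For every $\tau>0$ there is $D_0$ such that, for every $D\ge D_0$, there are Borel sets $E_j$, $j\ge1$, with these properties:*

- *$E_j$ is $2^{(1-3\kappa)D}$-thin at scale $j$;*
- *for $\mu$-almost every $x$, the set $\{j:x\notin E_j\}$ has upper density less than $\tau$.*

*Proof.* Choose $\tau'>0$ with $2\tau'(1+\log L)/\lambda<\tau$. Choose $C\ge1$ with $\hat\mu\{Z>C\}<\tau'$, and put $\rho=1/(4LC)$. Let
$$F=\{x:\mu(B(x,2^{-D}))\ge2^{-(1-4\kappa)D}\}.$$
Since $h/\lambda=1-5\kappa$, Theorem 2.3.1 gives $\mu(F)>1-\tau'$ for all large $D$. By taking a maximal disjoint family of balls of radius $2^{-D}$ centered in $F$, we cover $F$ by at most $2^{(1-4\kappa)D}$ intervals of length $4\cdot2^{-D}$.

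Call $n$ a *$j$-time* of $x$ if
$$Z_n(x)\le C,\qquad T^nx\in F,\qquad2^j\le|(T^n)'(x)|\le L2^j.$$
Let $E_j$ be the set of points which have a $j$-time.

*Thinness.* Let $W\subseteq X$ be an interval of length at most $\rho2^{-j}/L$, and let $n$ be a $j$-time of some point of $W$. By Lemma 5.1.1, $|(T^n)'|\ge2^{j-1}$ on $W$. So $W\cap T^{-n}F$ is covered by at most $8\cdot2^{(1-4\kappa)D}$ intervals of length $2^{-j-D}$.

If $n'>n$ is a $j$-time of a point $y\in W$, then the term of index $n$ in $Z_{n'}(y)$ is at least $1/(2L^2)$. As $Z_{n'}(y)\le C$, at most $2L^2C+1$ integers are $j$-times of points of $W$.

Thus $E_j$ is $C'2^{(1-4\kappa)D}$-thin at scale $j$, where $C'=8(2L^2C+1)\lceil L/\rho\rceil$ does not depend on $D$. For large $D$ one has $C'\le2^{\kappa D}$.

*Density.* By (2) and Birkhoff's theorem, for almost every $x$ the set of $n$ with $Z_n(x)>C$ or $T^nx\notin F$ has upper density at most $2\tau'$. Let $n_j$ be the least $n$ with $|(T^n)'(x)|\ge2^j$. It is a $j$-time of $x$ unless it belongs to that set. Almost surely $n_j/j\to1/\lambda$, and the map $j\mapsto n_j$ is at most $(1+\log L)$-to-one. So the upper density of $\{j:x\notin E_j\}$ is at most $2\tau'(1+\log L)/\lambda$. ∎

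### 5.3. Horseshoes

The ***distortion*** of a map $g$ on an interval is $\sup|g'|/\inf|g'|$.

**Definition 5.3.1.** Let $0<\eta<\lambda$. An ***$\eta$-horseshoe*** consists of a compact interval $J\subset\operatorname{int}X$ with rational endpoints and $|J|\le1$, an integer $m$, and disjoint compact intervals $J_1,\dots,J_N\subset\operatorname{int}J$, such that:

1. $N\ge2^{(h-\eta)m}$;
2. $T^m$ maps $J_i$ diffeomorphically onto $J$, and its inverse $g_i$ satisfies $2^{-(\lambda+\eta)m}\le|g_i'|\le2^{-(\lambda-\eta)m}\le1/2$;
3. $T$ and all compositions of the $g_i$ have distortion at most $2$ on $J$.

Its ***limit set*** $\Gamma$ is the nonempty compact set with $\Gamma=\bigcup_ig_i(\Gamma)$.

**Lemma 5.3.2.** *Suppose $\mu$ has no atoms. Let $O$ be open and $A$ Borel, with $\mu(A\cap O)>0$, and let $0<\eta<\lambda$. There is an interval $J\subset O$ which, for infinitely many $m$, carries an $\eta$-horseshoe whose intervals $J_i$ all meet $A$.*

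*Proof.* Remove from $O$ the critical points and the endpoints of $X$. By (2), there is $C\ge1$ such that
$$\Omega=\{\hat x:x_0\in A\cap O,\ Z(\hat x)\le C\}$$
has positive measure. Put $\rho=1/(4LC)$. Some point of $O$ has the property that $\hat\mu(\Omega\cap\{x_0\in V\})>0$ for each of its neighborhoods $V$. Around that point choose $J\subset O$ with rational endpoints, such that $|J|\le\rho/8$ and $T$ has distortion at most $2$ on $J$. Then choose a compact neighborhood $V\subset\operatorname{int}J$ of the point.

Apply the mean ergodic theorem to $\Omega\cap\{x_0\in V\}$, and use (2). There is $c_0>0$ such that, for infinitely many $m$, the set
$$G_m=\{x\in A\cap V:T^mx\in V,\ Z_m(x)\le C\}$$
has measure at least $2c_0$. By Birkhoff's theorem and Theorem 2.3.1, when $m$ is large a subset $G_m'$ of measure at least $c_0$ consists of points with
$$\big|\log|(T^m)'(x)|-\lambda m\big|\le\eta m/4,\qquad\mu\big(B(x,2^{-(\lambda-\eta/4)m})\big)\le2^{-(h-\eta/2)m}.$$

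Let $x\in G_m'$, with $m$ large. The interval of radius $\rho/|(T^m)'(x)|$ about $x$ lies in $\operatorname{int}J$. By Lemma 5.1.1, $T^m$ maps it diffeomorphically onto an interval containing $B(T^mx,\rho/2)$, which is a neighborhood of $J$. So the component of $T^{-m}J$ containing $x$ lies in the former interval, is mapped diffeomorphically onto $J$, and has measure at most $2^{-(h-\eta/2)m}$.

Let $J_1,\dots,J_N$ be the distinct components obtained in this way. They cover $G_m'$, so $N\ge c_02^{(h-\eta/2)m}$. This gives property 1 for large $m$, and Lemma 5.1.1 gives property 2.

Finally, the chain rule gives
$$|(\ln|g_i'|)'(z)|\le LZ_m(g_i(z))\le8LC.$$
Since $|g_i'|\le1/2$, every composition $g$ of the $g_i$ satisfies $|(\ln|g'|)'|\le16LC$. As $16LC|J|\le1/2<\ln2$, property 3 follows. ∎

In the next statement it is essential that $\kappa$ and $D$ do not depend on $\eta$.

**Proposition 5.3.3.** *Suppose $0<h<\lambda$, put $\kappa=(1-h/\lambda)/5$, and let $O$ be open with $\mu(O)>0$. For every $\tau\in(0,1)$ there is $D_0$ with the following property. For every $D\ge D_0$ and every $\eta\in(0,\lambda)$ there is an $\eta$-horseshoe with $J\subset O$, such that $\Gamma$ and $T(\Gamma)$ are $(D,2\kappa,\tau)$-porous between $k$ and $r$ whenever $k\ge0$ and $r-k$ is large enough.*

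*Proof.* Apply Lemma 5.2.1 with $\tau/4$, and enlarge $D_0$ so that $2^{\kappa D_0}\ge240$. Fix $D\ge D_0$ and the sets $E_j$, and put $M=2^{(1-3\kappa)D}$. We may assume $\eta\le\tau\lambda/20$.

There are $t_0$ and a Borel set $A$ with $\mu(A\cap O)>0$ such that
$$\#\{1\le j\le t:x\notin E_j\}\le\tau t/4\qquad\text{for all }x\in A,\ t\ge t_0.$$
Since $h>0$, the measure $\mu$ has no atoms. Take $J$ from Lemma 5.3.2, and fix $j_1\ge1$ with $2^{-j_1}\le|J|$. Then take a horseshoe on $J$ with $m$ large, and points $x_i\in A\cap J_i$. Put $\chi=\lfloor(\lambda-\eta)m\rfloor-3$.

Let $g_0$ be either the identity or $T|_J$. For a word $w=w_1\dots w_n$ on $\{1,\dots,N\}$, put $G_w=g_0\circ g_{w_1}\circ\dots\circ g_{w_n}$. This map has distortion at most $4$, so there is an integer $e_w$ with $2^{-e_w}\le|G_w'|\le8\cdot2^{-e_w}$. Property 2 gives
$$\chi\le e_{wi}-e_w\le\chi+2\eta m+7.\tag{3}$$

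For $j_1\le t\le\chi-D$, let $\tilde E_t$ be the union of the $J_i$ with $x_i\in E_t$. Since $|J_i|\le2^{-t-D}$, this set is $15M$-thin at scale $t$ by Remark 4.1.2. Define
$$E_j^*=\bigcup\big\{G_w(\tilde E_{j-e_w}):\ j_1\le j-e_w\le\chi-D\big\}.$$

By (3), no word in this union is a proper prefix of another. So the corresponding intervals $G_w(J)$ are disjoint. They have length at least $2^{-j}$, so an interval $W$ of length $2^{-j}$ meets at most two of them. For each of these, $G_w^{-1}(W)$ has length at most $2^{-(j-e_w)}$, and $G_w$ multiplies lengths by at most $8\cdot2^{-e_w}$. Hence $E_j^*$ is $240M$-thin at scale $j$, and $240M\le2^{(1-2\kappa)D}$.

Let $y\in g_0(\Gamma)$, and let $w$ and $wi$ be consecutive prefixes of its address, so that $y\in G_w(J_i)$. The number of $j\in[e_w,e_{wi})$ with $y\notin E_j^*$ is at most
$$j_1+D+2\eta m+7+\tau\chi/4.$$
For large $m$ we have $\chi\ge\lambda m/2$, so $2\eta m\le\tau\chi/5$, and this number is at most $\tau\chi/2$. The ranges $[e_w,e_{wi})$ partition the integers $j\ge e_\emptyset$, and their lengths are bounded and at least $\chi$. So $y\notin E_j^*$ for at most $\tau(r-k)/2+O(1)$ values $j\in[k,r)$, uniformly in $y$ and $k\ge0$. ∎

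## 6. Random points of a moving Cantor set

### 6.1. Computable families of Cantor sets

**Definition 6.1.1.** Let $U$ and $J$ be compact intervals with rational endpoints, and let $N\ge2$. A ***computable family of Cantor sets*** is given by computable $C^2$ maps $(b,z)\mapsto g_i^b(z)$ from $U\times J$ to $\mathbb R$, for $0\le i\le N$, such that for every $b$:

- no derivative $(g_i^b)'$ vanishes;
- $g_1^b,\dots,g_N^b$ map $J$ onto disjoint subintervals of $J$, with $|(g_i^b)'|<1$.

For a word $w$ on $\{1,\dots,N\}$, put $G_w^b=g_0^b\circ g_{w_1}^b\circ\dots\circ g_{w_n}^b$. For an infinite sequence $\omega$, let $\pi_b(\omega)$ be the point of $\bigcap_nG^b_{\omega|n}(J)$. Let $\Gamma_b$ be the range of $\pi_b$.

Fix $a\in\operatorname{int}U$, and put $\Delta_w=|G_w^a(J)|$. The last item below says that a small piece of $\Gamma_b$ moves almost rigidly with $b$.

**Lemma 6.1.2.** *There is a constant $C$ such that:*

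1. *$\partial_b\pi_b(\omega)$ exists, is continuous in $(b,\omega)$, and is bounded by $C$;*
2. *$\Delta_{wi}\ge\Delta_w/C$, and $|\pi_a(\omega)-\pi_a(\omega')|\ge\Delta_w/C$ if $w$ is a prefix of $\omega$ but not of $\omega'$;*
3. *if $\omega$ and $\omega'$ have a common prefix $w$ of length $n\ge1$, and $n|a-b|\le1$, then*
$$\big|(\pi_a(\omega)-\pi_a(\omega'))-(\pi_b(\omega)-\pi_b(\omega'))\big|\le Cn\Delta_w|a-b|.$$

*Proof.* By compactness, $|(g_i^b)'|\le\theta<1$ for $i\ge1$. The chain rule writes $\partial_bG^b_{\omega|n}(z)$ as a sum whose term of index $j$ is $O(\theta^j)$. Each term converges uniformly as $n\to\infty$. This gives 1.

The functions $\ln|(g_i^b)'(z)|$ are Lipschitz in $(b,z)$. Summing a geometric series shows that $|(G_w^a)'|$ is comparable to $\Delta_w$, uniformly in $w$. The first inequality of 2 follows. For the second, let $v$ be the longest common prefix of $\omega$ and $\omega'$. The two points are separated by the image under $G_v^a$ of a gap between the intervals $g_i^a(J)$, and $\Delta_v\ge\Delta_w$.

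For 3, a geometric series also shows that the partial compositions for the parameters $a$ and $b$, applied to a given $z$, differ by $O(|a-b|)$. Hence
$$(G_w^b)'(z)=(G_w^a)'(z)\,(1+O(n|a-b|)).$$
Now $\pi_b(\omega)-\pi_b(\omega')$ is the integral of $(G_w^b)'$ between the two points of $J$ coded by the tails of $\omega$ and $\omega'$. When $b$ is replaced by $a$, these two points move by $O(|a-b|)$. The integrand is $O(\Delta_w)$, and it changes by $O(n\Delta_w|a-b|)$. ∎

### 6.2. Complexity of a point vs complexity of the parameter

Let $\omega$ be Martin-Löf random relative to $a$, and put $x=\pi_a(\omega)$. Let $n(r)$ be the least $n$ with $\Delta_{\omega|n}\le2^{-r-2}$. Then $n(r)$ is comparable to $r$, and $n(r+1)-n(r)$ is bounded. Constants in $O(\cdot)$ may now depend on the family, on $a$ and on $\omega$.

With the oracle $a$, the word $\omega|n(r)$ locates $x$ to within $2^{-r}$. Conversely, suppose we know $r$, $n(r)$, $[x]_r$ and a bounded number of further digits of $x$. We can search for a word $v$ of length at least $n(r)$ with $|\pi_a(v1^\infty)-x|<2^{-r-2}/C^2$. By Lemma 6.1.2(2), it begins with $\omega|n(r)$. So (K4) gives
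$$K^a([x]_r)=n(r)\log N+O(\log r).\tag{4}$$

We now prove that without the oracle the complexity is larger, by an amount which depends on the family only through its porosity.

**Theorem 6.2.1.** *Given $\kappa\in(0,1/2)$, $s\in(0,1)$ and $D_0$, there are $D\ge D_0$ and $c>0$ such that the following holds for every computable family of Cantor sets and all $a,\omega,x$ as above. Suppose that:*

- *$\Gamma_a$ is $(D,2\kappa,\kappa s/64)$-porous between $k$ and $r$ whenever $k\ge0$ and $r-k$ is large;*
- *$\partial_b\pi_b(\omega)\ne0$ at $b=a$.*

*Then, for all large $R$ such that $K_R(a)\ge sR$,*
$$K_R(x)\ge n(R)\log N+cR.$$

We may assume $2^{\kappa D_0}\ge15$. Take $D$ and $\gamma$ from Lemma 4.2.2 with $\delta=s/4$, and put $c=\gamma s/20$. We first obtain a gain on one block of scales.

**Lemma 6.2.2.** *Under the hypotheses of Theorem 6.2.1, let $k$ be large, and let $\ell=r-k$ be a multiple of $D$ with $k/4\le\ell\le k/2$. If $K_{r|k}(a)\ge s\ell/2$, then*
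$$K_{r|k}(x)\ge(n(r)-n(k))\log N+\gamma\ell-O(1).$$

*Proof.* Put
$$w=\omega|n(k),\qquad b=2^{-k}[a]_k,\qquad p=\pi_a(w1^\infty),\qquad M=N^{n(r)-n(k)},$$
and let $z=(w,[a]_k,k,r,n(r))$. Both $x$ and $p$ are within $O(2^{-k})$ of $\pi_b(w1^\infty)$, which is computable from $z$. In particular $K([x]_r\mid z)\le K_{r|k}(x)+O(1)$. So it suffices to show that $[x]_r$ does not belong to
$$S=\{i\in\mathbb Z:K(i\mid z)\le\log M+\gamma\ell\}.$$
This set can be enumerated from $z$, and $|S|\le2^{\gamma\ell}M$ by (K3). Suppose that $[x]_r\in S$. We will obtain too short a description of $[a]_r$.

*Step 1: the shape of the cylinder.* For each word $v$ of length $n(r)-n(k)$, compute from $z$ an integer $y(v)$ within $1$ of
$$2^r\big(\pi_b(wv1^\infty)-\pi_b(w1^\infty)\big).$$
Let $Y$ be the set of these integers, so that $|Y|\le M$. The error in Lemma 6.1.2(3) is $O(k2^{-2k})$, which is less than $2^{-r}$ because $r\le3k/2$. Hence
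$$\big|y(v)-2^r(\pi_a(wv1^\infty)-p)\big|\le2.\tag{5}$$
In particular $Y$ has diameter at most $2^{\ell-2}+4<2^\ell$.

The set $2^k(\Gamma_a-p)$ is $(D,2\kappa,\kappa s/64)$-porous between $0$ and $\ell$. By (5), every point of $2^{-\ell}Y$ is within $2\cdot2^{-\ell}$ of it. Apply Remark 4.1.2 at the scales $j\le\ell-D$, and use the empty set at the remaining scales. For large $k$ this shows that $2^{-\ell}Y$ is $(D,\kappa,\kappa\delta/8)$-porous between $0$ and $\ell$.

*Step 2: the true position of the cylinder overlaps $S$ substantially.* Write $\omega|n(r)=wv_*$, and put $u=[x]_r-y(v_*)$. By (5) and the definition of $n(r)$,
$$|u-2^rp|<4.\tag{6}$$
Thus $K^a(u\mid z)=O(1)$. The set $S\cap(Y+u)$ contains $[x]_r$ and can be enumerated from $z$ and $u$. Also $K^a(z)\le n(k)\log N+O(\log r)$. So (K2) gives
$$K^a([x]_r)\le n(k)\log N+\log|S\cap(Y+u)|+O(\log r).$$
Comparing with (4), we get $\log|S\cap(Y+u)|\ge\log M-O(\log r)$. For large $k$, therefore, $u$ belongs to
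$$P=\big\{u'\in\mathbb Z:\ \lfloor2^{-\ell}u'\rfloor=\lfloor2^{-\ell}u\rfloor,\ \ |S\cap(Y+u')|\ge2^{-\gamma\ell}M\big\}.$$

*Step 3: the position has a short description.* Lemma 4.2.2 gives $|P|\le2^{s\ell/4}$. By (6), the integer $\lfloor2^{-\ell}u\rfloor$ is within $O(1)$ of $2^k\pi_b(w1^\infty)$. So $P$ can be enumerated from $z$ and $O(1)$ further bits, without the oracle. By (K2),
$$K(u\mid z)\le s\ell/4+O(\log r).$$

*Step 4: the position determines the parameter.* By Lemma 6.1.2(1) and the second hypothesis of the theorem, there are $c_1>0$ and a rational interval $U'$ around $a$ such that, for all large $k$, the function $b'\mapsto\pi_{b'}(w1^\infty)$ has derivative at least $c_1$ in absolute value on $U'$.

Given $u$ and $z$, search for a rational $b'\in U'$ with $|2^r\pi_{b'}(w1^\infty)-u|<4$. By (6) the search succeeds, and $|b'-a|\le8\cdot2^{-r}/c_1$. Hence
$$K([a]_r\mid w,[a]_k)\le s\ell/4+O(\log r).$$

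It remains to remove $w$ from the condition. By (K1),
$$K_{r|k}(a)+K(w\mid[a]_r,[a]_k)=K(w\mid[a]_k)+K([a]_r\mid w,[a]_k)+O(\log r).$$
By (K4), both conditional complexities of $w$ equal $n(k)\log N+O(\log r)$. So $K_{r|k}(a)\le s\ell/4+O(\log r)$, which contradicts the hypothesis when $k$ is large. ∎

*Proof of Theorem 6.2.1.* Let $R$ be large, with $K_R(a)\ge sR$. Put $k_0=R$ and $k_{i+1}=k_i-\ell_i$, where $\ell_i$ is the largest multiple of $D$ not exceeding $k_i/3$. Stop at the first $t$ with $k_t\le sR/4$. Then $t$ is bounded independently of $R$, and for $i<t$,
$$k_{i+1}/4\le\ell_i\le k_{i+1}/2,\qquad\ell_i\ge sR/16.$$
Since $K_{k_t}(a)\le sR/4+O(\log R)$, formula (1) gives
$$\sum_{i<t}K_{k_i|k_{i+1}}(a)\ge\frac{3sR}4-O(\log R)\ge\frac s2\sum_{i<t}\ell_i.$$
So Lemma 6.2.2 applies to some block $(k,r)=(k_{i+1},k_i)$.

Outside this block we use (4). An oracle cannot increase complexity by more than a constant, so
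$$K_k(x)\ge n(k)\log N-O(\log R),\qquad K_{R|r}(x)\ge(n(R)-n(r))\log N-O(\log R).$$
Adding the three estimates by (1) yields
$$K_R(x)\ge n(R)\log N+\gamma sR/16-O(\log R).$$
As $c=\gamma s/20$, this proves the theorem. ∎

## 7. Effective entropy vs dimension of the parameter

### 7.1. Families of interval maps

We can now prove the main result.

**Theorem 7.1.1.** *Let $(T_b)_{b\in I}$ be a computable $C^2$ family of maps of an interval $X$. Suppose that $T_a$ has finitely many critical points. Let $\mu$ be an ergodic measure of $T_a$ with $\lambda_\mu>0$ and $\mu\{\dot T_a\ne0\}>0$. Then:*

1. *$h^{\rm eff}(T_a)\ge\lambda_\mu\dim a$;*
2. *if $h_\mu<\lambda_\mu$ and $\dim a>0$, then $h^{\rm eff}(T_a)>h_\mu$.*

*Both statements also hold with $H^{\rm eff}$ and $\operatorname{Dim}$ in place of $h^{\rm eff}$ and $\dim$.*

There is nothing to prove if $a$ is rational, so we assume $a\in\operatorname{int}I$. Put $O=\{\dot T_a\ne0\}$. The first statement comes from periodic points.

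**Lemma 7.1.2.** *Let $p\in O$ satisfy $T_a^mp=p$ and $|(T_a^m)'(p)|=2^{\chi m}>1$. Then one of the points $q\in\{p,T_ap\}$ satisfies $\underline{\mathcal S}(q,T_a)\ge\chi\dim a$ and $\overline{\mathcal S}(q,T_a)\ge\chi\operatorname{Dim}a$.*

*Proof.* Let $\phi(x)$ be the derivative of $b\mapsto T_b^m(x)$ at $a$. Differentiating $T_b^m\circ T_b=T_b\circ T_b^m$ in $b$, at the point $p$, gives
$$\phi(T_ap)-T_a'(p)\phi(p)=\big(1-(T_a^m)'(p)\big)\dot T_a(p)\ne0.$$
Choose $q$ with $\phi(q)\ne0$. There are $c_1>0$ and a rational interval $U$ around $a$ such that $|T_b^mq-q|\ge c_1|b-a|$ on $U$.

Let $y\in X$ be a rational within $2^{-r}$ of $q$. Then $|T_a^my-y|<C2^{-r}$ for a fixed rational $C$. So, given $y$ and $r$, we can find a rational $b\in U$ with $|T_b^my-y|<C2^{-r}$. It satisfies $|T_b^mq-q|=O(2^{-r})$, and hence $|b-a|=O(2^{-r})$. Therefore $K(y)\ge K_r(a)-O(\log r)$.

Given $0<\chi'<\chi$, take $\epsilon$ such that $|(T_a^m)'|\ge2^{\chi'm}$ on $B(q,\epsilon)$. Then $B_n(q,\epsilon)$ lies within $O(2^{-\chi'n})$ of $q$, so
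$$\mathcal S_n(q,T_a,\epsilon)\ge K_{\lfloor\chi'n\rfloor}(a)-O(\log n).$$
Divide by $n$, take the lower or upper limit, and let $\chi'\to\chi$. ∎

*Proof of Theorem 7.1.1.* Write $h=h_\mu$ and $\lambda=\lambda_\mu$.

If $\mu$ has an atom, it is carried by a periodic orbit meeting $O$, and Lemma 7.1.2 gives statement 1. Otherwise, apply Lemma 5.3.2 with $A=X$. The fixed point of $g_1$ is a periodic point in $O$ with exponent at least $\lambda-\eta$. Statement 1 follows from Lemma 7.1.2 as $\eta\to0$.

For $h=0$, statement 2 follows from statement 1. So suppose $0<h<\lambda$.

*Choice of constants.* Take $0<s<\dim a$, or $0<s<\operatorname{Dim}a$ for the statement about $H^{\rm eff}$. Put $\kappa=(1-h/\lambda)/5$ and $\tau=\kappa s/64$. Proposition 5.3.3 provides $D_0$, and Theorem 6.2.1 then provides $D\ge D_0$ and $c>0$. Only now choose $\eta\in(0,h)$, so small that
$$h':=h-\eta+c(\lambda-\eta)>h.$$
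Take the $\eta$-horseshoe given by Proposition 5.3.3, with limit set $\Gamma\subset J\subset O$.

*Choice of the point.* Each $J_i$ lies in the interior of a rational interval on which $(T_a^m)'$ does not vanish. So, for $b$ in a small rational interval $U$ around $a$, the maps $g_i$ continue to inverse branches $g_i^b:J\to\operatorname{int}J$ of $T_b^m$, which are contractions with disjoint images. They are jointly $C^2$ by the implicit function theorem. They are computable, since they invert computable strictly monotone functions.

Taking $g_0^b=\mathrm{id}$ or $g_0^b=T_b|_J$, we obtain two computable families of Cantor sets. At $b=a$ their sets are $\Gamma$ and $T_a(\Gamma)$, so both satisfy the porosity hypothesis of Theorem 6.2.1. Their coding maps are related by $\tilde\pi_b=T_b\circ\pi_b$.

Let $\omega$ be Martin-Löf random relative to $a$. At $b=a$,
$$\partial_b\tilde\pi_b(\omega)-T_a'(\pi_a(\omega))\,\partial_b\pi_b(\omega)=\dot T_a(\pi_a(\omega))\ne0.$$
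So one of the two families also satisfies the second hypothesis. Fix that family, and let $x$ be its point with address $\omega$ at the parameter $a$.

*Bowen balls.* We claim that for some $\epsilon>0$ and all $n\ge1$,
$$B_{mn}(x,\epsilon)\subseteq G^a_{\omega|n}(J).\tag{7}$$
Choose $\epsilon_0>0$ smaller than the distance from $\Gamma\cap J_i$ to the complement of $J_i$, for every $i$. Put $x'=\pi_a(\omega)\in\Gamma$. If $y\in B_{mn}(x',\epsilon_0)$, then $T_a^{mj}y\in J_{\omega_{j+1}}$ for all $j<n$. Hence $y\in g_{\omega_1}\circ\dots\circ g_{\omega_n}(J)$. This proves (7) when $x=x'$.

If $x=T_ax'$, choose $\epsilon\le\epsilon_0$ with $B(x,\epsilon)\subseteq T_a(B(x',\epsilon_0))$, which is possible because $T_a'(x')\ne0$. Then $B_{mn}(x,\epsilon)\subseteq T_a(B_{mn}(x',\epsilon_0))$, and (7) follows.

*Conclusion.* Put $t_R=m\,n(R)$. Properties 1 and 2 of the horseshoe give
$$n(R)\log N\ge(h-\eta)t_R,\qquad R\ge(\lambda-\eta)t_R-O(1).$$
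By (7), every rational in $B_{t_R}(x,\epsilon)$ is within $2^{-R}$ of $x$. So, for all large $R$ with $K_R(a)\ge sR$, Theorem 6.2.1 gives
$$\mathcal S_{t_R}(x,T_a,\epsilon)\ge K_R(x)-O(\log R)\ge h't_R-O(\log t_R).$$

If $s<\operatorname{Dim}a$, this holds for infinitely many $R$, and $\overline{\mathcal S}(x,T_a)\ge h'$. If $s<\dim a$, it holds for all large $R$. The times $t_R$ have bounded gaps and $\mathcal S_t$ is non-decreasing in $t$, so in that case $\underline{\mathcal S}(x,T_a)\ge h'$. Proposition 3.1.2 finishes the proof. ∎

### 7.2. The quadratic family

**Theorem 7.2.1.** *Let $Q_a(x)=1-ax^2$ on $[-1,1]$, with $3/4<a\le2$. Then $h^{\rm eff}(Q_a)=h(Q_a)$ if and only if $\dim a=0$. Moreover,*
$$\Lambda(Q_a)\dim a\ \le\ h^{\rm eff}(Q_a)\ \le\ \min\{\Lambda(Q_a),\ h(Q_a)+\Lambda(Q_a)\dim a\}.\tag{8}$$
*In particular $h^{\rm eff}(Q_a)=\Lambda(Q_a)$ if $\dim a=1$, and $h^{\rm eff}(Q_a)=\Lambda(Q_a)\dim a$ if $h(Q_a)=0$. The same statements hold with $H^{\rm eff}$ and $\operatorname{Dim}$.*

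*Proof.* The function $\dot Q_a(x)=-x^2$ vanishes only at the critical point. So Theorem 7.1.1 applies to every ergodic measure with positive exponent.

The positive fixed point has multiplier $1-\sqrt{1+4a}<-1$. Hence $\Lambda(Q_a)>0$, and some ergodic measure has exponent $\Lambda(Q_a)$. Theorems 7.1.1(1) and 3.2.1 now give (8).

If $\dim a=0$, then (8) gives $h^{\rm eff}(Q_a)=h(Q_a)$. Suppose $\dim a>0$, so that $a\ne2$. If $h(Q_a)=0$, the strict inequality follows from (8). If $h(Q_a)>0$, apply Theorem 7.1.1(2) to the measure of Theorem 2.3.2. The proof for $H^{\rm eff}$ is the same. ∎

When $h(Q_a)>0$ and $0<\dim a<1$, the theorem shows that the two entropies differ but does not determine the value of $h^{\rm eff}(Q_a)$.

We finish with the consequence announced in the introduction. A set is ***$(n,\epsilon)$-spanning*** if it meets every Bowen ball $B_n(x,\epsilon)$. Recall that $h(Q_a)$ is constant on each periodic window, so the condition $h(Q_a)=t$ below can hold on a whole interval.

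**Corollary 7.2.2.** *Let $F_{n,p}\subset[-1,1]$ be finite sets with $\limsup_n\frac1n\log|F_{n,p}|\le t$ for every $p$. Let $\mathcal A$ be the set of $a\in(3/4,2]$ such that $h(Q_a)=t$ and, for every $p$, the set $F_{n,p}$ is $(n,2^{-p})$-spanning for $Q_a$ for infinitely many $n$. Then $\mathcal A$ has Hausdorff dimension zero.*

*Proof.* Move each point of $F_{n,p}$ by less than $4^{-n}2^{-p}$ to a rational of $[-1,1]$. Since $|Q_a'|\le4$, an $(n,2^{-p})$-spanning set becomes an $(n,2^{1-p})$-spanning set. Let $B$ be an oracle listing the resulting sets. By (K2) and Proposition 3.1.2, the effective entropy of $Q_a$ relative to $B$ is at most $t=h(Q_a)$ for every $a\in\mathcal A$.

All our proofs remain valid with $K^B$ in place of $K$, provided $\omega$ is taken random relative to both $a$ and $B$. By Theorem 7.2.1 in this form, every $a\in\mathcal A$ has effective Hausdorff dimension zero relative to $B$. The set of such numbers has Hausdorff dimension zero. ∎

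*Remark 7.2.3.* For $3/4<a<5/4$, the only ergodic measures of $Q_a$ are carried by the repelling fixed point $p$ and by an attracting cycle of period two. So
$$h(Q_a)=0,\qquad h^{\rm eff}(Q_a)=h^{\rm eff}(Q_a,\{p\})=\log\big(\sqrt{1+4a}-1\big)\cdot\dim a.$$
Brudno's orbit complexity of $p$ is zero. In the arXiv version of [GHR10], Theorem 6.3.2 identifies $h^{\rm eff}(T,Y)$ with the supremum of the lower Brudno complexity on $Y$, and is stated for continuous maps. This example shows that it needs a further hypothesis, such as computability of $T$. That hypothesis holds in the application made of it there.
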